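# Queue occupancy and server size distribution of a batch-service vacation queue with an optional service under stationary ergodic arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Packet traffic is often correlated over many time scales. In this article, we analyze an infinite-buffer discrete-time queue with the $(a,b)$ bulk service rule, batch size dependent first essential service (FES) and second optional service (SOS), and queue length dependent single or multiple vacations. The arrival counts form an arbitrary stationary ergodic sequence with finite positive mean. Service and vacation times are independent of the arrivals and have finite means.

For traffic intensity $\rho<1$, we prove that steady states exist. We obtain all their joint distributions of queue and server content, at completion epochs and at an arbitrary slot, from a linear boundary system that involves no characteristic roots. This system is finite for batch Markovian arrivals and measure-valued in general.

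If the total service time is unbounded for every batch size, then $\rho<1$ is also necessary for a steady state. If, in addition, the total service time of a full batch has span one, we determine the exact number of ergodic steady states. It is at most $a$, and this bound is attained.

**Keywords:** Batch service, Second optional service, Vacation, Stationary ergodic arrivals, Joint distribution, Stability.

## 1 Introduction

Access points and edge servers process packets in batches, apply extra processing to some of them, and sleep when too few are waiting. Their delay and energy use depend on the joint distribution of the numbers waiting and in service.

Verma and Pradhan (2026) [1] derived this distribution when the arrivals in different slots are independent. They obtained bivariate probability generating functions (pgfs) at completion epochs, and their Theorem 7.1 converts the completion probabilities into those at an arbitrary slot. They proposed correlated arrivals as a problem for further study. The present work treats every stationary ergodic arrival sequence with finite positive mean, including long-range dependent ones.

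### 1.1 Literature review

The $(a,b)$ rule is due to Neuts (1967) [2], and the second optional service to Madan (2000) [3]. Banerjee and Lata (2024) [4] combined them in a finite-buffer Poisson queue.

For correlated input, Claeys et al. (2013) [5] studied batch size dependent service under the discrete batch Markovian arrival process (D-BMAP). Gupta et al. (2021) [6] and Pradhan and Gupta (2020) [7] extracted joint distributions for D-MAP and BMAP input, respectively. Tamrakar and Banerjee (2022) [8] added queue length dependent vacations under MAP input. These works have finitely many arrival phases and no SOS, and the extraction in [1, 6–8] uses characteristic roots.

The study of stationary ergodic input goes back to Loynes (1962) [9]. His construction needs monotonicity, which the present queue lacks. Anantharam and Konstantopoulos (1997) [10] and Moyal (2010) [11] constructed stationary solutions of non-monotone recursions on enlarged probability spaces, and Cogburn (1984) [12] developed the ergodic theory of Markov chains in random environments. We know of no earlier stability criterion or count of steady states for the present queue with such input.

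### 1.2 Motivation and major contribution

With correlated arrivals, neither existence nor uniqueness of the steady state can be taken for granted. Section 9 gives a two-phase input with group sizes 1 and 3 for which the limiting probabilities depend on the initial condition.

Let $T_r$ be the total service time of a batch of size $r$, let $\lambda$ be the mean number of arrivals per slot, and put $\rho=\lambda\mathbb ET_b/b$. We prove the following.

1. If $\rho<1$, steady states exist and correspond bijectively to the admissible solutions of a linear boundary system. Each solution gives the joint distributions at completion epochs and at an arbitrary slot (Theorem 7.1). For independent arrivals we recover the theorem of [1].
2. If every $T_r$ is unbounded, a steady state exists if and only if $\rho<1$ (Theorem 4.3).
3. If moreover $T_b$ has span one and $\rho<1$, there are exactly $\max\{1,Lg/b\}\le a$ ergodic steady states (Theorem 4.6). The integers $L$ and $g$ depend only on the input, on $a$ and $b$, and on the least value of $T_b$.
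4. If $\rho<1$ and the steady state is unique, its joint distributions are limits in total variation of those given by explicit finite systems (Theorem 7.2). Here the phase is the arrival path itself.

The extraction procedure adapts the first-passage matrix of Neuts [13] and the recursion of Ramaswami [14]. The relation between the two kinds of epochs is of the type obtained for BMAP input by Takine and Takahashi [15]. The main new arguments are those for items 2 and 3.

### 1.3 Organization of the paper

Sections 2 and 3 give the model and its equations. Section 4 treats stability and counts the steady states. Section 5 deals with completion epochs, Section 6 with particular cases, and Section 7 with an arbitrary slot. Performance indices, examples and conclusions follow.

## 2 Description of the mathematical model

* ***Discrete-time set-up.*** We use the late arrival system with delayed access. At epoch $t\in\mathbb Z$, first $A_t$ customers arrive. Then the current activity may end, in which case the next one begins at once. Customers are served in order of arrival.

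* ***Arrival process.*** A phase $J_t$ takes values in a standard Borel space $\mathcal J$. Given the past and $J_{t-1}=x$, the probability of $\{A_t=n,\ J_t\in dy\}$ is $D_n(x,dy)$. The *input* $(J_t,A_t)_{t\in\mathbb Z}$ is stationary and ergodic, $J_0$ has law $\varpi$, and $\lambda=\mathbb EA_0\in(0,\infty)$. We write
$$D(z)=\sum_{n\ge0}D_nz^n,\qquad N(t,t']=\sum_{t<i\le t'}A_i,$$
and put $N(t)=N(0,t]$ for $t\ge0$ and $N(t)=-N(t,0]$ for $t<0$.

  One phase gives independent arrivals, and finitely many phases give a D-BMAP. Every stationary ergodic arrival sequence is covered by its *path description* $J_t=(A_{t+i})_{i\in\mathbb Z}$, in which the phase moves by the shift.

* ***Service process and rule.*** Let $1\le a\le b$. A free server who finds $n\ge a$ customers takes $r=\min(n,b)$ of them. Their FES time has probability mass function (pmf) $S_r$. With probability $\chi_{r,j}$, $0\le j\le r$, exactly $j$ of them then receive SOS from the same server. For $j\ge1$ this takes a time with pmf $S_j^O$. The total time is $T_r$, and
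$$\bar T_r=\mathbb ET_r=\bar S_r+\sum_{j=1}^r\chi_{r,j}\bar S_j^O,\qquad \rho=\frac{\lambda\bar T_b}{b}.$$

* ***Vacation policy.*** If $k<a$ customers wait when a batch has finished all its service, the server takes a type $k$ vacation, with pmf $v^{[k]}$ and mean $\bar V_k$. Suppose $k'<a$ customers wait when it ends. Under multiple vacations ($\delta=1$), a type $k'$ vacation follows. Under a single vacation ($\delta=0$), the server stays dormant until at least $a$ customers wait.

All durations are positive integers with finite means. Durations and SOS choices are drawn independently of the input and of earlier draws.

## 3 State of the system and difference equations

Let $X_t$ be the state after all events at epoch $t$, which is the state observed at $(t+1)-$. It consists of:

* the number $Q_t$ of waiting customers;
* the activity, which is FES with $r$ customers, SOS with $j$ customers, a type $k$ vacation, or dormancy;
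* the remaining duration of the activity, unless the server is dormant.

The state space $\mathcal S$ is countable. Given the input, the step from $X_{t-1}$ to $X_t$ follows a stochastic matrix $P_{A_t}$.

An *initial condition* is a state $X_0$ that may depend on the input up to time 0 and on independent randomization. Then $(J_t,X_t)$ is a homogeneous Markov chain. A *steady state* is an invariant probability of this chain whose first marginal is $\varpi$. It is *ergodic* if the corresponding stationary chain is ergodic.

We divide time into *periods*. A period is the entire service of one batch, or one vacation, or one dormant slot. Its *level* is the number waiting when it begins, before any batch is removed. Periods of level at least $b$ are *full*, and the others are *boundary periods*. The end of a service period is a *release*.

Measures on $\mathcal J$ play the role of row vectors, and $|\mu|$ denotes total mass. For $|z|\le1$ define the commuting kernels
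$$K_r(z)=\sum_\ell S_r(\ell)D(z)^\ell,\qquad O_j(z)=\sum_\ell S^O_j(\ell)D(z)^\ell,\qquad H_k(z)=\sum_\ell v^{[k]}(\ell)D(z)^\ell,$$
$$B_r(z)=K_r(z)\Big(\chi_{r,0}I+\sum_{j=1}^r\chi_{r,j}O_j(z)\Big).$$

Consider a steady state, extended to a two-sided stationary process. The *rate* of an event at epoch 0 is the measure $\Pr(\text{event},\,J_0\in\cdot)$. Let $c_n$ ($n\ge a$), $w_k$ and $\vartheta_k$ ($0\le k<a$) be the rates at which service periods, vacations and dormant slots of the indicated level begin. Put
$$C_r(z)=c_r\quad(a\le r<b),\qquad C_b(z)=\sum_{n\ge b}c_nz^{n-b},\qquad \phi_r=|C_r(1)|.$$

Suppose activities with duration pmf $p$ begin at rate $\mu$ and leave $q$ customers waiting. Splitting according to the starting epoch and using stationarity gives the generating functions of the number waiting:
$$z^q\mu\sum_{\ell\ge1}p(\ell)D(z)^\ell\qquad\text{and}\qquad z^q\mu\sum_{i\ge0}p(i+\ell)D(z)^i.\tag{1}$$
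The first is for activities that end at epoch 0. The second is for those in progress with remaining time $\ell$.

Hence the ends of boundary periods have generating function $\eta(z)=\sum_n\eta_nz^n$, where
$$\eta(z)=\sum_{r=a}^{b-1}c_rB_r(z)+\tilde\eta(z),\qquad \tilde\eta(z)=\sum_n\tilde\eta_nz^n=\sum_{k=0}^{a-1}z^k\big(w_kH_k(z)+\vartheta_kD(z)\big).$$
Put $y_k=w_k+\vartheta_k$ for $k<a$ and $y_r=c_r$ for $a\le r<b$. The end of each period is the beginning of the next, so
$$\sum_{i=0}^{b-1}y_iz^i+z^bC_b(z)=\eta(z)+C_b(z)B_b(z).\tag{2}$$
The vacation policy gives
$$\vartheta_k=(1-\delta)\tilde\eta_k,\qquad 0\le k<a.\tag{3}$$

**Lemma 3.1.** *In every steady state, $\sum_r r\phi_r=\lambda$ and*
$$\sum_{r=a}^{b-1}\Big(\bar T_r-\frac rb\bar T_b\Big)|c_r|+\sum_{k=0}^{a-1}\big(\bar V_k|w_k|+|\vartheta_k|\big)=1-\rho.\tag{4}$$

*Proof.* The variables $(Q_t-Q_0)/t$ tend to zero in probability. They lie between $-b$ and $N(t)/t$, so they are uniformly integrable. Their mean $\lambda-\sum_r r\phi_r$ is therefore zero.

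Each slot belongs to exactly one period, so $\sum_r\bar T_r\phi_r+\sum_k(\bar V_k|w_k|+|\vartheta_k|)=1$. Eliminating $\phi_b$ gives (4). ∎

## 4 Stability condition and number of steady states

### 4.1 Existence of steady states

If $\rho<1$, boundary periods occur infinitely often almost surely. Otherwise the ergodic theorem and the strong law of large numbers would make the queue length negative.

**Lemma 4.1.** *Let $\rho<1$ and fix $\nu\in(\lambda,b/\bar T_b)$. For every $\varepsilon>0$ and integer $h\ge1$ there is a finite set $\mathcal F\subset\mathcal S$ such that, for every input of mean $\lambda$ and every initial condition,*
$$\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\Pr(X_t\notin\mathcal F)\le\varepsilon+\frac{\mathbb E\,(N(h)/h-\lambda)^+}{\nu-\lambda}.\tag{5}$$

*Proof.* Choose $\zeta\in(\bar T_b,b/\nu)$ and put $\epsilon_0=1-\nu\zeta/b>0$. Let the full periods begun after time 0 use the successive terms $T^{(1)},T^{(2)},\dots$ of a two-sided independent sequence of copies of $T_b$. The variables
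$$\Gamma_k=\sup_{j\ge1}\sum_{l=0}^{j-1}\big(T^{(k-l)}-\zeta\big)$$
are finite and stationary. For each epoch $t$, draw in advance one duration for each type of boundary period, to be used if that period begins at $t$. Let $Y_t$ be the largest of these. It is integrable.

For a constant $\Lambda>0$, consider three conditions at time $t$:

1. $Y_{t-i}\le\epsilon_0i+\Lambda$ for all $0\le i<t$.
2. No full period whose index $k$ satisfies $\Gamma_k>\Lambda$ is in progress.
3. $N(t-i,t]\le\nu(i+h)$ for all $i\ge0$.

The first fails with probability at most $\sum_{i\ge0}\Pr(Y_1>\epsilon_0i+\Lambda)$. At most $m$ full periods begin in $[1,m]$, so the expected number of $t\le m$ at which the second fails is at most $m\,\mathbb E[T^{(0)};\Gamma_0>\Lambda]$. For large $\Lambda$, these two failures contribute at most $\varepsilon$ to (5).

Apply the maximal ergodic inequality to the stationary sequence $\big(N(t-kh,t-(k-1)h]/h-\lambda\big)^+$, $k\ge1$. Outside an event whose probability is at most the last term of (5), we get $N(t-kh,t]\le\nu kh$ for all $k$. This implies the third condition.

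With probability tending to one, some boundary period begins in $[1,t]$. Let the last one begin at $t-i$, and let $j$ full periods begin in $(t-i,t]$. Conditions 1 and 2 give $i\le\epsilon_0i+2\Lambda+j\zeta$, that is, $jb\ge\nu i-2\Lambda b/\zeta$. Since $Q_{t-i}<a$, condition 3 gives
$$Q_t\le a+N(t-i,t]-jb\le a+\nu h+2\Lambda b/\zeta.$$
The remaining duration is at most $\Lambda+\zeta$. These two bounds define $\mathcal F$. ∎

Let $\mathsf m$ be the product of $\varpi$ and counting measure on $\mathcal S$. Every law with first marginal $\varpi$ has an $\mathsf m$-density bounded by one.

**Lemma 4.2.** *Let $\rho<1$.*

*(i) For every initial condition, the Cesàro means of the laws of $(J_t,X_t)$ converge in total variation to a steady state.*

*(ii) There are finitely many ergodic steady states $\pi_1,\dots,\pi_\kappa$, and every steady state is a mixture of them.*

*(iii) Up to null sets, the sets $\mathcal C_i=\{d\pi_i/d\mathsf m>0\}$ are disjoint and absorbing. The chain almost surely enters one of them.*

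*Proof.* (i) The chain acts as a contraction on $L^1(\mathsf m)$. The last term of (5) tends to zero as $h\to\infty$. Thus the Cesàro means have bounded densities and uniformly small mass outside a set of finite measure. By the Dunford–Pettis criterion they are relatively weakly compact. The mean ergodic theorem [16, Theorem 2.1.1] states that if the Cesàro means of an orbit of a linear contraction have a weak cluster point, then they converge in norm to a fixed point. This proves (i).

(ii) By (5), there is one finite set $\mathcal F$ such that every steady state gives mass at least $1/2$ to $\mathcal J\times\mathcal F$. As densities are bounded by one, at most $2|\mathcal F|$ steady states can be mutually singular.

A non-ergodic steady state splits into two mutually singular invariant probabilities. Their first marginals are invariant and absolutely continuous with respect to the ergodic law $\varpi$, so they equal $\varpi$. Repeated splitting must therefore stop. Since distinct ergodic laws are mutually singular, (ii) follows.

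(iii) Disjointness follows from singularity, and the absorbing property from invariance. By (i) and (ii), the probability of being in $\bigcup_i\mathcal C_i$ has Cesàro limit one. ∎

### 4.2 The exact stability condition

The first sum in (4) can be negative, so (4) does not force $\rho\le1$. Section 9 gives a system that has a steady state at arbitrarily large $\rho$. Unbounded service times exclude this.

**Theorem 4.3.** *Suppose $T_a,\dots,T_b$ have unbounded supports. Then a steady state exists if and only if $\rho<1$.*

*Proof.* Sufficiency is Lemma 4.2. Suppose $\rho\ge1$ and the system starts in a steady state.

*Step 1: attaching service times to customers.* Number the customers arriving after time 0, and let $\sigma_k$ be the arrival epoch of customer $kb$. Then $\sigma_k/k\to b/\lambda\le\bar T_b$.

A batch contains at most one of the customers $b,2b,\dots$. Attach to customer $kb$ independent service data for each batch size $r$, with total duration $U_{k,r}$, and let the batch containing that customer use the data for its size. This does not change the law of the process. Put $U_k=U_{k,b}$.

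Let $e_k$ be the release epoch of the batch containing customer $kb$. If $e_k\ge\sigma_{k+2}$, then more than $b$ customers wait at $e_k$. A full period containing customer $(k+1)b$ then begins at once, and $e_{k+1}=e_k+U_{k+1}$.

*Step 2: a sparse sequence of indices.* Put $\Lambda=2\bar T_b+1$ and
$$\psi(k)=\inf\{j\ge k:\ \sigma_k+\Lambda+U_{k+1}+\dots+U_j<\sigma_{j+2}\},\qquad k_0=1,\qquad k_{i+1}=\psi(k_i)+2.$$
Given the input, the $\psi(k_i)$ are stopping times for $(U_k)$. Hence the pairs $(U_{k_i-1},U_{k_i})$, $i\ge1$, continued by fresh variables if the sequence stops, are independent and identically distributed. The sum of each pair has mean $2\bar T_b$.

If all $k_i$ are finite, adding the defining inequalities and using the strong law gives
$$\sigma_{k_i}-\sigma_1\ \ge\ \sum_{l=2}^{k_i}U_l+i+o(i).$$
Since $\sigma_k-\sum_{l\le k}U_l\le o(k)$, it follows that $i=o(k_i)$. Thus, whether or not the sequence stops, almost surely only $o(n)$ of the $k_i$ lie in $[1,n]$.

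*Step 3: endless runs of full periods.* Call $k$ *marked* if $U_{k,r}\ge\Lambda$ for every $r$. This has a probability $p>0$. If $k$ is marked, then $e_k\ge\sigma_k+\Lambda$. By Step 1 and induction, the customers $jb$ with $k<j\le\psi(k)$ are then served in consecutive full periods.

Fix $m\ge1$. Say that $k$ *covers* $j$ if $k$ is one of the $k_i$, $k<j$, and $j+m-1\le\psi(k)$. Each $j$ is covered at most once, and by Step 2 all but $o(n)$ of the indices $j\le n$ are covered.

The event that $k$ covers $j$ depends only on the input and on the $U_l$ with $l\le k-2$ or $l>k$. It is therefore independent of the mark of $k$. So the expected number of $j\le n$ for which the batch of customer $jb$ begins $m$ consecutive full periods is at least $pn-o(n)$.

Let $\mathcal E_m$ be the event that a run of $m$ full periods begins at epoch 1, and take $n=\lfloor\lambda t/(2b)\rfloor$. Since $N(t)/t\to\lambda$ and $Q_t$ has a fixed law, customer $nb$ enters service by time $t$ with probability tending to one. Stationarity gives $t\Pr(\mathcal E_m)\ge pn-o(t)$. Hence $\mathcal E=\bigcap_m\mathcal E_m$ has probability at least $p\lambda/(2b)$.

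*Step 4: contradiction.* Return to the construction of Lemma 4.1 and put $\Sigma_k=T^{(1)}+\dots+T^{(k)}$. On $\mathcal E$,
$$Q_t=Q_0+N(t)-bZ_t,\qquad Z_t=\min\{k:\Sigma_k\ge t\}.$$
The variable $Z_t$ is independent of $Q_0+N(t)$, and
$$\Pr(Z_t=k)=\sum_{i\ge0}\Pr(\Sigma_{k-1}=t-1-i)\Pr(T_b>i)\le\bar T_b\sup_x\Pr(\Sigma_{k-1}=x).$$
The largest atom of a sum of $k$ independent copies of a non-constant variable tends to zero as $k\to\infty$ [17, Chapter III]. Also $\Pr(Z_t=k)\to0$ as $t\to\infty$ for fixed $k$. Therefore $\sup_k\Pr(Z_t=k)\to0$.

It follows that $\Pr(\mathcal E,\,Q_t\le x)\to0$ for every $x$. By stationarity, $\Pr(Q_0>x)\ge\Pr(\mathcal E)>0$ for every $x$, which is impossible. ∎

### 4.3 The number of steady states

In this subsection we assume $\rho<1$ and the following condition.

> **(H)** Every $T_r$ has unbounded support, and $T_b$ has span one, that is, the differences of its possible values have greatest common divisor 1.

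For example, (H) holds if all FES times are geometric or negative binomial. It also holds for arbitrary FES times if all SOS times are of these kinds and every $\chi_{r,0}<1$. It places no restriction on vacations.

Let $s$ be the least value of $T_b$, and define
$$W_t=\sup_{k\ge1}\big\{N(t-ks,t]-(k-1)b\big\}.$$
This is Loynes's backlog for a server that removes up to $b$ customers every $s$ slots. It is finite because $\lambda s<b$, and
$$W_{t+s}=(W_t-b)^++N(t,t+s].\tag{6}$$
We have $\Pr(W_0<b)>0$, since otherwise (6) would give $W_{ks}\to-\infty$. Thus $W_t<b$ for infinitely many $t>0$.

While only full batches are served, the queue length modulo $b$ follows $u+N(t)$ for a fixed residue $u$. The residue changes only when a batch of size in $[a,b-1]$ begins. Write $[n]\in\{0,\dots,b-1\}$ for the remainder of $n$ modulo $b$. Given the input, call $u\in\mathbb Z_b$ *locked* if
$$[u+N(t)]<\max(a,W_t)\quad\text{for all }t\in\mathbb Z.$$
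We define two integers.

* $L$ is the number of locked residues. It is shift invariant, hence almost surely constant.
* $g$ is the largest divisor of $b$ for which some measurable $f:\mathcal J\to\mathbb Z_g$ satisfies $A_1\equiv f(J_1)-f(J_0)\pmod g$ almost surely.

Let $\omega$ denote the input path and $\theta$ its shift. The map $\Theta(\omega,u)=(\theta\omega,u+A_1)$ preserves the product of the input law and the uniform law on $\mathbb Z_b$. The next lemma is a finite case of the classical structure of group extensions; see Zimmer [18].

**Lemma 4.4.** *Up to null sets, the $\Theta$-invariant sets are the unions of the classes*
$$\mathcal K_j=\{(\omega,u):u\equiv f(J_0)+j \pmod g\},\qquad j\in\mathbb Z_g.$$
*In particular, the locked pairs $(\omega,u)$ form exactly $Lg/b$ classes.*

*Proof.* The fibres of an invariant set have almost surely constant size. Take an invariant set $\mathcal K$ of least positive fibre size. Each translate of $\mathcal K$ by an element of $\mathbb Z_b$ either equals $\mathcal K$ or is disjoint from it. Hence the fibres of $\mathcal K$ are cosets of its stabilizer $g'\mathbb Z_b$, where $g'$ divides $b$. So $\mathcal K=\{u\equiv f'(\omega)\bmod g'\}$ for some $f'$, and its $g'$ translates are the minimal invariant sets.

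An invariant event agrees almost surely both with an event of the past and with an event of the future of $(J_t,A_t,[u+N(t)])$. Past and future are conditionally independent given $(J_0,u)$, so the event is determined by $(J_0,u)$. Thus $f'$ is a function of $J_0$, and invariance gives $g'\le g$.

The $\mathcal K_j$ are $g$ disjoint non-null invariant sets, so $g\le g'$ and they are the minimal ones. Finally, the locked set is invariant, and each class has fibres of size $b/g$. ∎

Fix a typical input path. A *start* is a pair $(t_0,\xi)\in\mathbb Z\times\mathcal S$. An event is *possible* from it if it has positive probability given the input and $X_{t_0}=\xi$.

We say that the start *reaches* $u\in\mathbb Z_b$ if the following holds for all large $t$. For every $n$ with
$$W_t\le n<2b,\qquad n\equiv u+N(t)\pmod b,$$
a release at $t$ with $n$ customers waiting is possible.

**Lemma 4.5.** *Suppose that, from a given start, it is possible for an FES to begin at $t_1>t_0$ and leave $q$ customers waiting. Then the start reaches the residue $q-N(t_1)$. In particular, every start reaches some residue.*

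*Proof.* Choose a value $M$ of $T_b$ with $\lambda M>b$. Since $N(t)/t\to\lambda$ and every $T_r$ is unbounded, we can give the batch begun at $t_1$ a total duration $\ell$ such that
$$N(t_1,t_1+\ell+iM]\ge(i+1)b\qquad\text{for all }i\ge0.\tag{7}$$
Let $t$ and $n$ be as in the definition, and put $k=(q+N(t_1,t]-n)/b$. This is an integer, and $k\sim\lambda t/b$. We fill the time from $t_1+\ell$ to $t$ with exactly $k$ full periods.

The numbers $x-s$, where $x$ is a value of $T_b$, include zero and generate $\mathbb Z_{M-s}$. Hence, for some fixed $h$, each residue modulo $M-s$ is a sum of $h$ of them. Fix one such representation for each residue. We can then choose values $x_1,\dots,x_h$ of $T_b$ for which
$$k_1=\frac{t-t_1-\ell-ks-\sum_i(x_i-s)}{M-s}$$
is an integer. With $k_2=k-h-k_1$,
$$\frac{k_1}{t}\to\frac{1-\lambda s/b}{M-s}>0,\qquad \frac{k_2}{t}\to\frac{\lambda M/b-1}{M-s}>0.$$
Use $k_1$ durations $M$, then $x_1,\dots,x_h$, then $k_2$ durations $s$. Their sum is $t-t_1-\ell$, and $n$ customers remain at $t$.

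We check that at least $b$ customers wait at the beginning of each period. For the first $k_1$ periods, this is (7). After them the backlog is asymptotic to $(\lambda M-b)k_1$, which suffices for the next $h$ periods when $t$ is large. For $1\le i\le k_2$, the $i$th period from the end has level $n+ib-N(t-is,t]$. This is at least $b$ because $n\ge W_t$.

The last assertion holds because $\lambda>0$ forces some FES to begin. ∎

**Theorem 4.6.** *Suppose $\rho<1$ and (H) holds.*

*(i) We have $L\le a$, and the number of ergodic steady states satisfies*
$$\boxed{\ \kappa=\max\{1,\ Lg/b\}\ \le\ \max\{1,\ g-b+a\}\ \le\ a.\ }$$

*(ii) If $L\ge1$, there is one ergodic steady state for each locked class $\mathcal K_j$. In it, all batches are full and $Q_t\equiv f(J_t)+j\pmod g$.*

*(iii) If $L\le1$, in particular if $a=1$ or $g\le b-a$, then the law of $(J_t,X_t)$ converges in total variation to the unique steady state from every initial condition.*

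*Proof. Step 1: moving between residues.* Let $u$ be unlocked. By Poincaré recurrence for $\Theta$, there is an $n\in[a,b-1]$ such that $[u+N(t)]=n\ge W_t$ for infinitely many $t>0$. Put $d(u)=b-n\ge1$.

At these epochs, the residues $u+i$ with $0\le i<d(u)$ correspond to levels $n+i\in[\max(a,W_t),b-1]$. So they are all unlocked. A release at such a level begins a batch that empties the queue, and $-N(t)\equiv u+d(u)$. Lemma 4.5 gives:

> (∗) A start that reaches one of $u,\dots,u+d(u)-1$ also reaches $u+d(u)$.

If $L\ge1$, the iteration $u\mapsto u+d(u)$ cannot jump over a locked residue, so it lands on one. Hence every start reaches a locked residue.

If $L=0$, define integers $u_0=0$ and $u_{i+1}=u_i+d(u_i)$. Every residue has a representative in some interval $[u_i,u_{i+1})$ with $i<b$. By (∗), every start reaches the residue of $u_b$.

*Step 2: the case $L\le1$.* By Step 1, all starts reach a common residue. Choose a large $t$ with $W_t<b$. From any two given starts, a release at $t$ with the same $n\in[b,2b)$ waiting is possible. Hence a common value of $X_t$ is possible.

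Run two copies $X,X'$ on the same input, conditionally independently until they meet and together afterwards. Lemma 4.1 applies to each copy. The proof of Lemma 4.2(i) therefore gives an invariant Cesàro limit for $(J_t,X_t,X'_t)$.

The diagonal is absorbing, so under this invariant law there is no flow into it. But the diagonal can be entered from every pair of states, for almost every input. The limit is thus carried by the diagonal.

The non-increasing sequence $\Pr(X_t\ne X'_t)$ therefore tends to zero. Taking $X'$ stationary proves the convergence in (iii), and $\kappa=1$.

*Step 3: the upper bound for $L\ge1$.* Let $\mathcal B_i$ be the set of pairs $(\omega,u)$ for which $u$ is locked and is reached from some start with $(J_{t_0},\xi)\in\mathcal C_i$. This set is $\Theta$-invariant, and by Step 1 its fibres are non-empty. By Lemma 4.4 it contains a locked class.

Suppose $\mathcal B_i$ and $\mathcal B_{i'}$ share a class, with $i\ne i'$. As in Step 2, for almost every input a common state is possible from a start in $\mathcal C_i$ and a start in $\mathcal C_{i'}$. This contradicts Lemma 4.2(iii). Hence $\kappa\le Lg/b$.

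*Step 4: the lower bound.* Let $\mathcal K_j$ be locked. Begin with a release at epoch 0 with $n_0$ waiting, where $n_0$ is the least integer satisfying $n_0\ge W_0$ and $n_0\equiv f(J_0)+j\pmod g$. Then $[n_0]$ is locked.

We claim that a period beginning at $t\ge0$ has level $n\ge W_t$, provided all earlier batches were full. Fix $k\ge1$.

* If $ks\le t$, at most $k-1$ full batches can begin after $t-ks$ and end by $t$. So $n\ge N(t-ks,t]-(k-1)b$.
* If $ks>t$, at most $m=\lfloor t/s\rfloor<k$ batches have been served. Using $n_0\ge W_0$,
$$n\ge N(-(k-m)s,0]-(k-m-1)b+N(t)-mb\ge N(t-ks,t]-(k-1)b.$$

This proves the claim. A first batch of size less than $b$, begun at $t$, would therefore have size $[n_0+N(t)]\ge\max(a,W_t)$. This is impossible because $[n_0]$ is locked.

So all batches are full, and $Q_t\equiv f(J_t)+j\pmod g$ for all $t$. The Cesàro limit of Lemma 4.2 has the same properties. Different locked classes give mutually singular steady states, so $\kappa\ge Lg/b$. Together with Step 3, this gives the formula for $\kappa$ and shows that each of these steady states is ergodic. This proves (ii).

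*Step 5: bounds on $L$.* Suppose $\Pr(W_0\le a)>0$. On this event the residues $a,\dots,b-1$ are unlocked. Hence $L\le a$, and at least $\min(g,b-a)$ classes are unlocked, so $Lg/b\le(g-b+a)^+$.

Otherwise $W_t>a$ for all $t$, and we show that $L=0$. Suppose $u$ is locked, so that $[u+N(t)]<W_t$ for all $t$. Put $e_t=[u+N(t)-W_t]$. By (6),
$$e_{t+s}=\begin{cases}e_t,&W_t\ge b,\\ e_t-(b-W_t),&W_t<b.\end{cases}$$
The second case occurs infinitely often along some progression of step $s$. This contradicts $e_t\ge0$. ∎

Under (H), the number of ergodic steady states thus depends neither on the vacation distributions nor on the vacation policy.

## 5 Stationary joint distribution at service/vacation completion epoch

We now assume only $\rho<1$. Fix a steady state. The probability that an FES, an SOS or a vacation ends at a given epoch is
$$\tau=\sum_{r=a}^b(2-\chi_{r,0})\phi_r+\sum_{k=0}^{a-1}|w_k|,\qquad\text{where}\quad \phi_b=\frac1b\Big(\lambda-\sum_{r=a}^{b-1}r|c_r|\Big).\tag{8}$$
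Conditionally on such a completion, define the following measures in the phase:

* $\alpha^+_{n,r}$: an FES of $r$ customers has ended and $n$ customers wait.
* $\beta^+_{n,j}$: an SOS of $j$ customers has ended and $n$ customers wait.
* $\gamma_n^{[k]+}$: a type $k$ vacation has ended and $n$ customers wait.

### 5.1 Bivariate pgfs

Let $\Pi^+$, $\Delta^+$ and $\Upsilon^+$ be the pgfs of these three families, with $z_1$ marking $n$ and $z_2$ marking $r$, $j$ or $k$. Put $F_r=\sum_{j=1}^r\chi_{r,j}z_2^jO_j(z_1)$. By (1), with the argument $z_1$ suppressed,
$$\tau\Pi^+=\sum_{r=a}^bz_2^rC_rK_r,\qquad \tau\Delta^+=\sum_{r=a}^bC_rK_rF_r,\qquad \tau\Upsilon^+=\sum_{k=0}^{a-1}(z_1z_2)^kw_kH_k.\tag{9}$$
Put $\Phi(z)=z^bI-B_b(z)$ and $\Psi(z)=\eta(z)-\sum_{i<b}y_iz^i$. Equation (2) says that $C_b\Phi=\Psi$. Since the kernels commute,
$$\tau\Pi^+\Phi=\sum_{r=a}^{b-1}z_2^rc_rK_r\Phi+z_2^b\Psi K_b,\qquad \tau\Delta^+\Phi=\sum_{r=a}^{b-1}c_rK_rF_r\Phi+\Psi K_bF_b.\tag{10}$$
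The only unknown on the right is the *boundary family*
$$\mathbf x=(c_a,\dots,c_{b-1};\ w_0,\dots,w_{a-1};\ \vartheta_0,\dots,\vartheta_{a-1}).$$

### 5.2 Extraction of joint probabilities

Call the levels $qb,\dots,qb+b-1$ *tier* $q$. Write
$$\mathbf y=(y_0,\dots,y_{b-1}),\qquad \boldsymbol\eta_q=(\eta_{qb},\dots,\eta_{qb+b-1}),\qquad \mathbf c_q=(c_{qb},\dots,c_{qb+b-1}),$$
the last for $q\ge1$. Let $\mathcal A_q$ be the $b\times b$ array whose $(i,j)$ entry is the coefficient of $z^{qb+j-i}$ in $B_b(z)$, taken as zero for a negative exponent. A full period moves the level from tier $p$ to tier $p-1+q$ according to $\mathcal A_q$.

Let $G$ be the kernel of first passage, in successive periods, from a tier $p\ge1$ to tier $p-1$. It is the increasing limit of
$$G^{(0)}=0,\qquad G^{(m+1)}=\sum_{q\ge0}\mathcal A_q\,(G^{(m)})^q.$$
Indeed, conditioning on the first period gives $G=\sum_q\mathcal A_qG^q$. By induction, $G^{(m)}$ is at most $G$ and includes all passages of at most $m$ periods. Define
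$$\bar{\mathcal A}_q=\sum_{i\ge q}\mathcal A_iG^{i-q},\qquad \bar{\boldsymbol\eta}_q=\sum_{i\ge q}\boldsymbol\eta_iG^{i-q}.$$
The *boundary system* consists of (3), (4) and
$$\mathbf y=\bar{\boldsymbol\eta}_0.\tag{11}$$
It is linear in $\mathbf x$. A solution is *admissible* if its entries are finite non-negative measures that are absolutely continuous with respect to $\varpi$.

**Lemma 5.1.** *Let $\rho<1$. The boundary families of steady states are exactly the admissible solutions of the boundary system. In every steady state,*
$$\mathbf c_q=\Big(\bar{\boldsymbol\eta}_q+\sum_{p=1}^{q-1}\mathbf c_p\bar{\mathcal A}_{q+1-p}\Big)\sum_{i\ge0}\bar{\mathcal A}_1^{\,i},\qquad q\ge1.\tag{12}$$

*Proof.* Let $\mathcal P$ be the kernel that takes the type and initial phase of one boundary period to those of the next. By the definitions of $\eta$ and $G$, equations (3) and (11) together say that $\mathbf x=\mathbf x\mathcal P$.

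In a steady state, boundary periods occur infinitely often in the future, and hence also in the past. Split each boundary period according to the starting epoch of its predecessor. Stationarity then gives $\mathbf x=\mathbf x\mathcal P$. Equation (4) is Lemma 3.1.

Similarly, split a period in tier $q$ according to the last earlier period in a lower tier. The level falls by at most one tier at a time. So the first visit to tier $q$ after that period is described by $\bar{\boldsymbol\eta}_q$ if the period was in tier 0, and by $\mathbf c_p\bar{\mathcal A}_{q+1-p}$ if it was in tier $p\ge1$. Each return to tier $q$ without going lower contributes a factor $\bar{\mathcal A}_1$. This proves (12).

Conversely, let $\mathbf x$ be admissible. By (4), its total mass $|\mathbf x|$ is positive. Begin a boundary period with type and phase drawn from $\mathbf x/|\mathbf x|$. Every later boundary period has the same law.

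The initial law is absolutely continuous with respect to $\mathsf m$. By Lemma 4.2(iii), applied to each deterministic initial state, the chain almost surely enters some $\mathcal C_i$. Let $p_i$ be the probability that it enters $\mathcal C_i$, and let $\mathbf x_i$ be the boundary family of $\pi_i$.

On that event, the ergodic theorem shows that the proportion of boundary periods with type and phase in a given measurable set $B$ tends to $\mathbf x_i(B)/|\mathbf x_i|$. Taking expectations gives
$$\frac{\mathbf x}{|\mathbf x|}=\sum_ip_i\frac{\mathbf x_i}{|\mathbf x_i|}.$$
Both $\mathbf x$ and the $\mathbf x_i$ satisfy (4), whose right side is non-zero. Hence $\mathbf x$ is a convex combination of the $\mathbf x_i$, and so belongs to a steady state. ∎

Equations (8), (9) and (12) give every completion probability in terms of $\mathbf x$.

## 6 Particular cases and matching with existing results

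Throughout this section, $\rho<1$.

* **Compound Bernoulli arrivals.** Take one phase, with $D_0=1-\lambda_0$ and $D_i=\lambda_0p_i$, where $0<\lambda_0<1$ and $p_i$ is the group size pmf. With binomial $\chi_{r,j}$ this is the model of [1], and $\Phi(z_1)$ is the denominator in its equations (43)–(44).

  Here $g$ is the greatest common divisor of $b$ and the possible group sizes, and $\Pr(W_0=0)>0$. A class $j$ is locked exactly when no integer in $[a,b-1]$ is congruent to $j$ modulo $g$. Under (H), therefore,
$$\kappa=\max\{1,\ g-b+a\}.$$
Groups of size $b$ give $\kappa=a$, so both bounds in Theorem 4.6 are attained.

* **D-BMAP arrivals.** With $m$ phases, the kernels are matrices and $G$ has order $bm$. The boundary system has $(a+b)m$ scalar unknowns. No transform has to be rational, and $D(z)$ need not be diagonalizable.

* **Cox arrivals.** Let the $A_t$ be conditionally independent Poisson variables given a positive, integrable, stationary ergodic intensity, which may be long-range dependent. Take the intensity path as the phase. Given the phases, $A_1$ can equal both 0 and 1, so $g=1$. Under (H) the steady state is unique, and convergence holds in total variation if $a<b$. The same is true in the path description of the arrivals, whose map $\Theta$ is a factor of an ergodic one.

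## 7 Stationary joint distribution at arbitrary slot

Let $\alpha_{n,r}(\ell)$, $\beta_{n,j}(\ell)$ and $\gamma_n^{[k]}(\ell)$ be the steady-state measures of the events that $n$ customers wait and $\ell$ slots remain of, respectively, an FES of size $r$, an SOS of size $j$, or a type $k$ vacation. Omitting $\ell$ means summing over it. The dormant states have measures $\vartheta_n$. Put
$$d_n^+=\sum_r\chi_{r,0}\alpha^+_{n,r}+\sum_j\beta^+_{n,j},\qquad \gamma_n^+=\sum_k\gamma_n^{[k]+},\qquad \mu R=\lim_{m\to\infty}\sum_{i<m}\mu D_0^i,$$
where the limit is in total variation. For finitely many phases, $R=(I-D_0)^{-1}$. Let $C_{r,n}$ be the coefficient of $z^n$ in $C_r(z)$, and put $\chi_{r,j}=0$ for $j>r$.

**Theorem 7.1.** *Consider the model of Section 2 with $\rho<1$. Steady states exist, and the map sending a steady state to its boundary family is an affine bijection onto the admissible solutions of (3), (4) and (11). These solutions form a simplex with $\kappa<\infty$ vertices, and $\kappa=\max\{1,Lg/b\}$ under (H).*

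*The steady state belonging to a solution is given by its entries $\vartheta_k$, by (12), and by*
$$\begin{aligned}
\sum_n\alpha_{n,r}(\ell)z^n&=C_r(z)\sum_{i\ge0}S_r(i+\ell)D(z)^i,\\
\sum_n\beta_{n,j}(\ell)z^n&=\sum_{r=a}^b\chi_{r,j}C_r(z)K_r(z)\sum_{i\ge0}S_j^O(i+\ell)D(z)^i,\\
\sum_n\gamma_n^{[k]}(\ell)z^n&=z^kw_k\sum_{i\ge0}v^{[k]}(i+\ell)D(z)^i.
\end{aligned}\tag{13}$$
*Its distributions at an arbitrary slot and at completion epochs are related by*
$$\begin{aligned}
\vartheta_n&=(1-\delta)\Big(\sum_{i=1}^n\vartheta_{n-i}D_i+\tau\gamma_n^+\Big)R,\qquad n<a,\\
\alpha_{n,r}&=\Big(\sum_{i=1}^n\alpha_{n-i,r}D_i+C_{r,n}-\tau\alpha^+_{n,r}\Big)R,\\
\beta_{n,j}&=\Big(\sum_{i=1}^n\beta_{n-i,j}D_i+\tau\sum_r\chi_{r,j}\alpha^+_{n,r}-\tau\beta^+_{n,j}\Big)R,\\
\gamma_n^{[k]}&=\Big(\sum_{i=1}^n\gamma^{[k]}_{n-i}D_i+\mathbf 1_{\{n=k\}}w_k-\tau\gamma_n^{[k]+}\Big)R,
\end{aligned}\tag{14}$$
*where, for $n\ge a$ and $k<a$,*
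$$c_n=\tau(d_n^++\gamma_n^+)+\sum_{i=0}^{a-1}\vartheta_iD_{n-i},\qquad w_k=\tau(d_k^++\delta\gamma_k^+).\tag{15}$$

*Proof.* Equations (13) are the second formula of (1), applied to the three kinds of activity. Together with (12), they show that $\mathbf x$ determines the steady state. Lemma 5.1 then gives the bijection. Existence and the statements about $\kappa$ follow from Lemma 4.2 and Theorem 4.6.

Equations (15) list the ways in which a service or a vacation can begin. For any positive integer variable $Y$ with finite mean,
$$\sum_{i\ge0}\Pr(Y>i)D(z)^i\,\big(I-D(z)\big)=I-\mathbb E\,D(z)^Y.$$
Sum (13) over $\ell$, multiply by $I-D(z)$, use (9), and compare coefficients. For the dormant states use (3). In each line of (14), the measure $\mu$ on the left then satisfies $\mu(I-D_0)=\mu'$, where $\mu'$ is the expression preceding $R$. Consequently
$$\sum_{i<m}\mu'D_0^i=\mu-\mu D_0^m.$$
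Since $0\le\mu\le\varpi$, we have $|\mu D_0^m|\le\Pr(N(m)=0)\to0$. This proves (14). ∎

For compound Bernoulli arrivals, $R=1/\lambda_0$. With $E^*=\lambda_0/\tau$, and after solving the recursion for $\vartheta_n$, equations (14)–(15) become the relations (53)–(61) of [1, Theorem 7.1].

For non-Markovian input, the boundary system is an equation between measures. We now approximate it by finite systems. That Markovian streams approximate general input is known; see Asmussen and Koole [19]. Lemma 4.1 lets us pass to the limit in the steady state of this non-monotone queue.

For $m\ge1$, put $\tilde A_t=\min(A_t,m)$. The *$m$th approximation* is the D-BMAP whose phases are the words $x=(x_1,\dots,x_m)$ taken by $(\tilde A_1,\dots,\tilde A_m)$ with positive probability. From phase $x$, it generates $n$ arrivals with probability
$$\Pr\big(A_{m+1}=n\mid(\tilde A_1,\dots,\tilde A_m)=x\big)$$
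and moves to $(x_2,\dots,x_m,\min(n,m))$.

**Theorem 7.2.** *Suppose $\rho<1$ and the steady state is unique in the path description. Choose any steady state of each approximation. As $m\to\infty$, its law of $X_0$ and its completion distribution, summed over phases, converge in total variation to those of the original queue.*

*Proof.* The law of $(\tilde A_1,\dots,\tilde A_m)$ is invariant for the phase chain. This chain is irreducible, because a non-empty closed set of words has probability one by ergodicity.

The approximating arrivals have the original one-slot law, and hence the same $\lambda$. Their truncated blocks of length $m$ also have the original law. So their finite-dimensional distributions converge to the original ones.

Since $\mathbb E(N(h)/h-\lambda)^+=\mathbb E(\lambda-N(h)/h)^+$, the last term of (5) is the expectation of a bounded function. It therefore converges as $m\to\infty$ for each $h$. By Lemma 4.1, the laws of $X_0$ are tight. Hence so are the laws of the stationary sequences $(A_t,X_t)_{t\in\mathbb Z}$.

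For every event $B$ that fixes finitely many arrivals, including $A_1=n$, each approximation satisfies
$$\Pr(B,\,X_0=\xi,\,X_1=\xi')=\Pr(B,\,X_0=\xi)\,P_n(\xi,\xi').$$
Every weak limit is stationary, has the original arrival law, and satisfies these identities. It therefore defines a steady state in the path description, which is unique.

Thus $(X_0,A_1)$ converges in law. Its state space is countable, so it converges in total variation. This pair determines the completion distribution, and $\tau>0$. ∎

## 8 Performance indices

For $\rho<1$, the following indices need only the boundary family.

(i) ***Server content.*** The server is in FES with $r$ customers with probability $\bar S_r\phi_r$. It is in SOS with $j$ customers with probability $\bar S_j^O\sum_r\chi_{r,j}\phi_r$.

(ii) ***Energy saving factor.*** By (4), the probability that the server is dormant or on vacation is
$$1-\rho-\sum_{r=a}^{b-1}\Big(\bar T_r-\frac rb\bar T_b\Big)|c_r|.$$
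It equals $1-\rho$ if $a=b$, or if (H) holds and $L\ge1$.

## 9 Illustrations

In the first two examples we assume (H) and $\rho<1$.

### 9.1 Correlation can destroy uniqueness

Let $a=3$, $b=4$, $\mathcal J=\{0,1\}$ and
$$D_0=\begin{pmatrix}1/2&0\\0&1/2\end{pmatrix},\qquad D_1=\begin{pmatrix}0&1/2\\0&0\end{pmatrix},\qquad D_3=\begin{pmatrix}0&0\\1/2&0\end{pmatrix}.$$
Then $f(x)=x$ and $g=4$. On the class $\mathcal K_j$ we have $[u+N(t)]=[j+J_t]$, and $W_t=0$ is possible in both phases. Exactly the classes $j=0,1$ avoid the value 3, so $\kappa=2$.

Independent arrivals with the same one-slot distribution have $g=1$ and a unique steady state.

### 9.2 The least service time can affect the count

Let $a=2$ and $b=3$. Arrivals come in four-slot bursts $(4,0,0,2)$, separated by geometric numbers of empty slots. The phase records the position in a burst, or that no burst is in progress. Then $g=3$, with $f=1$ in the first three slots of a burst and $f=0$ otherwise.

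Class 0 is locked and class 2 is not. Class 1 takes the value 2 only in the first three slots of a burst. If $s\ge3$, then $W_t\ge4$ in those slots, so this class is locked. If $s\le2$, then $W_t\le1$ is possible in the third slot, so it is unlocked. Thus $\kappa=2$ for $s\ge3$ and $\kappa=1$ for $s\le2$.

### 9.3 The service assumptions cannot simply be omitted

Take $a=1$, $b=2$, at most one arrival per slot, $T_1=1$, and multiple vacations of one slot. Started empty, the system never forms a full batch. It has a steady state however large $\bar T_2$, and hence $\rho$, may be. So Theorem 4.3 needs an assumption such as unboundedness.

Next take $a=b=1$, no SOS, an unbounded even-valued FES time, and multiple vacations of two slots. Let one customer arrive every $2m$ slots, where $2m>\bar T_1$, and let the phase be the time since the last arrival. The parity of the phase plus the remaining duration never changes, so $\kappa\ge2>a$. Thus Theorem 4.6 can fail without the span condition.

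## 10 Conclusion and future scope

For $\rho<1$, we have extended the joint distribution theorem of [1] from independent arrivals to all stationary ergodic arrivals with finite positive mean. With unbounded batch service times, $\rho<1$ is the exact stability condition. Under (H), the number of ergodic steady states is $\max\{1,Lg/b\}$, and it never exceeds the service threshold $a$.

Two questions remain open. Without (H), we have shown that the number of ergodic steady states is finite and is determined by the boundary system, but we have no arithmetic formula for it. Also, Theorem 7.2 gives no rate of convergence, and a rate under mixing assumptions would be useful for computation.
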